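# Evaluation of univariate α-stable likelihoods to any relative accuracy at a cost independent of the parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-based inference for α-stable distributions relies on numerical approximations of the density, which deteriorate in the tails and near several edges of the parameter space. It is shown that this deterioration can be avoided in one dimension. An algorithm is given that computes any univariate α-stable density, at any point, with relative error $\epsilon$ in $O(\log^2(1/\epsilon)\log\log(1/\epsilon))$ exact real operations (arithmetic, comparisons and elementary functions). The implied constant depends neither on the four parameters nor on the point. The analysis also yields an explicit two-term formula that matches the density up to an absolute factor. As consequences, unbiased likelihood estimators with surely bounded relative error are obtained, and the Metropolis–Hastings chain based on the exact likelihood can be simulated at an expected cost per step that is nearly linear in the number of observations. In contrast, for each rational $\alpha<2$, multivariate α-stable densities are NP-hard to approximate in the worst case when the dimension is part of the input.

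## 1. Introduction

### 1.1. α-stable distributions

Stable laws are the limits of normalized sums of independent and identically distributed (i.i.d.) variables, and they are a standard model for skewed, heavy-tailed data [2, 4]. They are indexed by $\boldsymbol\theta=[\alpha,\beta,\gamma,\delta]^\top$, where $\alpha\in(0,2]$, $\beta\in[-1,1]$, $\gamma>0$ and $\delta\in\mathbb R$. We use the 0-parameterization. In it $\gamma$ and $\delta$ are ordinary scale and location parameters, and the standardized law has characteristic function

$$
\exp\Big\{-k^\alpha-i\beta\tan\frac{\pi\alpha}{2}\,(k-k^\alpha)\Big\},\qquad k>0,
$$

extended by continuity to $\alpha=1$. The probability density function (pdf) $f(y;\boldsymbol\theta)$ is continuous in all its arguments [4]. It is elementary only in the Gaussian, Cauchy and Lévy cases.

The shape of $f$ changes in singular ways over the parameter space. A spike forms as $\alpha\to0$. A power tail gives way to a light one as $\alpha\to2$ or $|\beta|\to1$. The usual series and integral formulas degenerate as $\alpha\to1$.

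### 1.2. Evaluation of the likelihood

The most widely used method is that of Nolan [3], who integrates a formula of Zolotarev [2] numerically. It has been combined with series expansions in [5, 9], and Fourier inversion with tail corrections is studied in [6]. Ament and O'Neil [7] construct very efficient quadratures for $\alpha\ge0.5$, excluding a neighbourhood of $\alpha=1$ in the skewed case. Boyarchenko and Levendorskiĭ [8] use conformal deformations of the Fourier integral. For fixed parameters, their error bounds can decay faster than ours. Asymptotic formulas are available in individual regimes, for instance near $\alpha=2$ [10]. To our knowledge, no earlier method has been proved to reach a prescribed *relative* error at a cost that is bounded over all parameters and arguments.

This is the guarantee that Bayesian computation needs. The likelihood is a product of density values, so relative errors are what matter, and a sampler may propose any point in the support of the prior.

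Koblents, Míguez, Rodríguez and Schmidt [1] meet this difficulty when they apply nonlinear population Monte Carlo (NPMC) over the whole range $0<\alpha\le2$. They report that density evaluation takes 99% of the running time and that runs fail for very small $\alpha$. Their convergence theorem assumes a uniformly accurate approximation of the importance weights, and its error bound contains a term that does not decrease with the number of samples. Other approaches avoid the density by means of auxiliary variables [11], likelihood-free methods [12] or truncated Poisson series [13].

### 1.3. Contributions and organization of the paper

We prove that the univariate stable pdf can be evaluated to any relative accuracy at a uniformly bounded cost (Theorem 2). We also give an explicit formula that is correct up to an absolute factor (Theorem 1). Cost is counted in *operations*. An operation is one arithmetic operation, one comparison, or one evaluation of $\exp$, $\log$, $\sin$ or $\arctan$, performed exactly on real numbers. Sines are only taken of bounded arguments. Rounding errors are not analysed.

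Our starting point is the factorization of a stable variable into a free stable variable and a power of a gamma variable, due to Hasebe and Kuznetsov [15], together with Biane's parametric description of free stable densities [14]. We rederive the form that we need. The new steps are the following.

- We split the resulting integral at one explicit point. On each side, the non-elementary factor is the imaginary part of a typically real function, so Robertson's theorem [16] controls it with parameter-free constants.
- We solve, in closed form and up to an absolute factor, the equation that defines this factor.

The remaining tools are standard: the trapezoidal rule [17], randomized debiasing [19] and the series method for exact accept–reject decisions [20].

Section 2 describes the algorithm and states the error bounds. Section 3 gives the consequences for Bayesian inference. Section 4 treats the multivariate case, by adapting Natarajan's reduction for sparse linear systems [21]. Section 5 concludes, and the proofs are in the appendices.

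Throughout, $C$ denotes a positive absolute constant that may change from line to line. We write $g_1\lesssim g_2$ for $g_1\le Cg_2$, and $g_1\asymp g_2$ when the reverse bound also holds.

## 2. Algorithm

### 2.1. An integral representation

Let $\bar y=(y-\delta)/\gamma$. For $\alpha\ne1$ set

$$
\chi=\arctan\Big(\beta\tan\frac{\pi\alpha}2\Big),\qquad \ell=\frac\pi2+\frac\chi\alpha,\qquad x=(\cos\chi)^{1/\alpha}(\bar y+\tan\chi).
$$

If $x=0$, then $f=(\cos\chi)^{1/\alpha}\,\Gamma(1+1/\alpha)\sin\ell/(\pi\gamma)$. Otherwise we write

$$
f(y;\boldsymbol\theta)=D\,J(x,\alpha,\ell),\qquad D=\frac{(\cos\chi)^{1/\alpha}}{\pi\gamma|x|}.
$$

Reflection and Zolotarev's duality [2, Section 2.3] give

$$
J(x,\alpha,\ell)=J(-x,\alpha,\pi-\ell),\qquad J(x,\alpha,\ell)=J(x^{-\alpha},1/\alpha,\alpha\ell)\quad(x>0,\ \alpha>1).
$$

It is therefore enough to compute $J$ for $x>0$, $0<\alpha<1$ and $0\le\ell\le\pi$. From here on, $x,\alpha,\ell$ denote these reduced values. If $\ell=0$, then $f=0$.

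We call $(y,\boldsymbol\theta)$ *exceptional* if $x=0$, if $\ell=0$, or if the law is Cauchy. In these three cases $f$ is known explicitly.

For the other cases, put $\kappa=1-\alpha$ and $\lambda=\pi-\ell$. For $z=e^\tau>0$ let

$$
\psi=\frac{\ell z}{1+z},\qquad a=\alpha\psi,\qquad b=\ell-\psi,\qquad c=\lambda+\kappa\psi,
$$

so that $a+b+c=\pi$. Define

$$
S=\frac1\kappa\Big[\alpha\log\frac{\sin a}{\alpha}+\kappa\log\frac{\sin c}{\kappa}-\log\sin b\Big],\qquad U=\frac{\sin a\,\sin b}{\sin c},\qquad t_c=\kappa\Big(\frac\alpha x\Big)^{\alpha/\kappa}. \tag{1}
$$

In this notation, Zolotarev's formula [2, Section 2.2], [3] reads

$$
J=\frac\alpha\kappa\int_0^\ell te^{-t}\,d\psi,\qquad t=t_ce^{S}. \tag{2}
$$

The function $S$ is increasing in $\tau$. Its range is $\mathbb R$ if $\lambda>0$, and $(0,\infty)$ if $\lambda=0$. Let $u(s)$ be the value of $U$ at the solution of $S=s$, with $u(s)=0$ if there is no solution. Appendix A.1 shows that

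$$
J=\sum_{\pm}\int_0^\infty F_\pm(r)\,dr,\qquad F_\pm(r)=t^2e^{-t}\,u(\pm r),\qquad t=t_ce^{\pm r}. \tag{3}
$$

The peak of the integrand in (2) can be arbitrarily narrow, and its position is only known implicitly. In (3), all the rapid variation is carried by explicit factors.

We use the following approximate solution of $S=s$. Let

$$
\omega=\pi-\alpha\ell,\qquad \eta=\lambda/\omega,\qquad K=\pi/(\alpha\omega),
$$

and let $s_0$ be the value of $S$ at $z=\sqrt\eta$, with $s_0=0$ if $\eta=0$. Set

$$
z_0(s)=\begin{cases}X+\sqrt X, & X=\eta+K\big(e^{\kappa(s-s_0)}-1\big), & s\ge s_0,\\[2pt] \eta/(X+\sqrt X), & X=\eta+\alpha K\big(e^{\kappa(s_0-s)/\alpha}-1\big), & s<s_0.\end{cases} \tag{4}
$$

**The case $\alpha=1$.** By reflection we may take $\beta>0$. Let $\lambda_0=\frac\pi2(\frac1\beta-1)$ and $\psi=\pi z/(1+z)$. Then $f=DJ$, with $J$ given by (3), $D=1/(2\beta\gamma)$ and

$$
S=1+\log\frac{\lambda_0+\psi}{\sin\psi}-(\lambda_0+\psi)\cot\psi,\qquad U=\frac{\sin^2\psi}{\lambda_0+\psi},\qquad t_c=\frac{2\beta}{\pi e}\,e^{-\pi\bar y/(2\beta)}. \tag{5}
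$$

In (4) we take $\eta=(1-\beta)/(1+\beta)$, and $X=\eta+(1-\eta)|s-s_0|$ in both branches.

### 2.2. Quadrature scheme

Each of the two integrals in (3) has an explicit centre and width. Let

$$
B=1+\alpha,\quad t_*=\max(t_c,B)\quad\text{for the sign }+,\qquad B=1+\frac1\alpha,\quad t_*=\min(t_c,B)\quad\text{for the sign }-,
$$

and for either sign let

$$
r_*=\Big|\log\frac{t_*}{t_c}\Big|,\qquad h=\frac1{|t_*-B|+\sqrt{t_*}}. \tag{6}
$$

The dependence of these quantities on the sign is left implicit.

> **Algorithm 1.** Evaluation of $f(y;\boldsymbol\theta)$ in the non-exceptional case, given an integer $N\ge2$.
>
> 1. Carry out the reductions of Section 2.1, and compute (6) for both signs.
> 2. For both signs and $k=-N^2,\dots,N^2$, set
> $$w_k=\frac{r_*}h+\frac kN,\qquad r_k=h\log(1+e^{w_k}),\qquad s_k=\pm r_k,\qquad t_k=t_ce^{s_k}.$$
> 3. If $\eta=0$ and $s_k<0$, set $\hat u_k=0$. Otherwise, start from $\tau=\log z_0(s_k)$ and move towards the root of $S-s_k$ in steps of $1/20$, until the root is reached or crossed. Then apply $\lceil\log_2N\rceil$ Newton steps in $\tau$, and let $\hat u_k$ be the value of $U$ at the final point.
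> 4. Return
> $$\hat f_N=\frac DN\sum_\pm\sum_{k=-N^2}^{N^2}\frac{h}{1+e^{-w_k}}\,t_k^2e^{-t_k}\,\hat u_k .$$

All the terms in the sum are nonnegative.

### 2.3. Uniform error bounds

One node on each side already gives the order of magnitude of the density, without solving any equation. Let $\tilde u(s)$ be the value of $U$ at $z=z_0(s)$, with $\tilde u(s)=0$ if $\eta=0$ and $s\le0$. Define $\tilde F_\pm$ as in (3), with $\tilde u$ in place of $u$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every non-exceptional $(y,\boldsymbol\theta)$, the elementary expression*

$$
\tilde f=D\sum_\pm h\,\tilde F_\pm(r_*+h)
$$

*satisfies $C^{-1}\tilde f\le f(y;\boldsymbol\theta)\le C\tilde f$.*

For $0<\epsilon\le1$, write $\mathcal C(\epsilon)=n_\epsilon^2\log n_\epsilon$, where $n_\epsilon=2+\log(1/\epsilon)$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every non-exceptional $(y,\boldsymbol\theta)$ and every $N\ge2$, Algorithm 1 uses at most $CN^2\log N$ operations and*

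$$
|\hat f_N-f(y;\boldsymbol\theta)|\le Ce^{-N/84}f(y;\boldsymbol\theta).
$$

*Moreover, for all $\alpha\in(0,2]$, $\beta\in[-1,1]$, $\gamma>0$ and $\delta,y\in\mathbb R$, exceptional or not, $f(y;\boldsymbol\theta)$ can be computed with relative error at most $\epsilon$ in at most $C\,\mathcal C(\epsilon)$ operations.*

Both theorems are proved in Appendix A. We have not tried to optimize the constants.

## 3. Bayesian inference with exact likelihoods

Let $\mathbf y=[y_1,\dots,y_T]^\top$ be the data and $p(\mathbf y|\boldsymbol\theta)=\prod_{j}f(y_j;\boldsymbol\theta)$ the likelihood. We assume that the prior and proposal densities can be evaluated exactly, and we count only the cost due to the likelihood. Drawing a uniform random number counts as one operation.

Each iteration of the NPMC scheme of [1] computes importance weights for $M$ samples $\boldsymbol\theta^{(i)}$, clips them at the $M_T$-th largest value and normalizes them. Let $\bar w^{(i)}$ be the weights obtained in this way from the exact likelihood, assuming that the clipping level is positive.

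**Theorem 3.** *The following statements hold for all data and parameter values and all $0<\epsilon\le1$.*

*(a) There is a random estimator $\hat p(\mathbf y|\boldsymbol\theta)$, with expected cost at most $CT\,\mathcal C(\epsilon/T)$, such that*

$$
\mathbb E\,\hat p(\mathbf y|\boldsymbol\theta)=p(\mathbf y|\boldsymbol\theta)\qquad\text{and, surely,}\qquad e^{-\epsilon}p(\mathbf y|\boldsymbol\theta)\le\hat p(\mathbf y|\boldsymbol\theta)\le e^{\epsilon}p(\mathbf y|\boldsymbol\theta).
$$

*(b) Let $\hat w^{(i)}$ be the normalized clipped weights computed from $\hat p$ at the same samples. For every $1\le M_T\le M$ and every bounded function $\varphi$,*

$$
\Big|\sum_{i=1}^M\big(\hat w^{(i)}-\bar w^{(i)}\big)\varphi(\boldsymbol\theta^{(i)})\Big|\le(e^{2\epsilon}-1)\|\varphi\|_\infty .
$$

*(c) From any state with positive posterior density, the Metropolis–Hastings accept–reject decision based on the exact likelihood can be made without error at expected cost at most $CT\,\mathcal C(1/T)$.*

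The proof is in Appendix B. Part (b) requires no upper or lower bound on the weights. With $\epsilon=1/M$, the likelihood approximation contributes an error of order $1/M$ to an importance sampling step, which is below the usual Monte Carlo error. The cost per density evaluation is then polylogarithmic in $MT$.

## 4. Multivariate α-stable distributions

Let $A$ be an $n\times m$ matrix of rank $n$, and let $Z_1,\dots,Z_m$ be i.i.d. standard symmetric α-stable variables. The vector $AZ$ is symmetric α-stable, with a finitely supported spectral measure. Denote its continuous density by $p_A$. For $\alpha=2$, evaluating $p_A$ only requires linear algebra.

**Theorem 4.** *Fix a rational $\alpha\in(0,2)$ and an integer $\nu\ge1$. Given a matrix $A\in\{0,1\}^{n\times m}$ of rank $n$ and a vector $y\in\mathbb Z^n$ written in binary, it is NP-hard to approximate $p_A(y)$ within a factor $2^{m^\nu}$.*

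The proof is in Appendix C. Averaging an unbiased estimator with polynomially bounded relative variance would give such an approximation with high probability. Hence no estimator of this kind runs in polynomial time on all inputs, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This is a worst-case statement in the Turing model. The hard arguments lie far in the tails, and nothing is claimed about typical observations.

## 5. Conclusions

In exact real arithmetic, the cost of evaluating a univariate stable density to a given relative accuracy is bounded over the whole parameter space and the whole real line. Samplers therefore need not exclude small $\alpha$, a neighbourhood of $\alpha=1$, or extreme skewness on account of this cost, and they need not carry a bias from the likelihood approximation. In growing dimension, uniform relative accuracy is NP-hard to achieve.

We have not determined numerical values of the absolute constants or run experiments. A floating-point implementation would also have to handle cancellation, for example in (1) when $\kappa$ is small.

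## Appendix A. Proof of Theorems 1 and 2

In A.1–A.5 we assume $0<\alpha<1$, $0<\ell\le\pi$ and $x>0$.

### A.1. A conformal map and the representation (3)

A point $v$ of the upper half-plane $\mathbb H$ is the apex of a triangle with base $[0,1]$. Let $b$, $a$ and $c$ be the angles at $0$, $1$ and $v$. Then

$$
|v|=\frac{\sin a}{\sin c},\qquad|1-v|=\frac{\sin b}{\sin c},\qquad\operatorname{Im}v=\frac{\sin a\sin b}{\sin c}.
$$

Define

$$
\Lambda(v)=\alpha\log v-\log(1-v)-\alpha\log\alpha-\kappa\log\kappa,\qquad\text{so that}\qquad\Lambda'(v)=\frac{\alpha+\kappa v}{v(1-v)}\ne0 .
$$

We have $\operatorname{Im}\Lambda=\alpha b+a$, and $\operatorname{Re}\Lambda$ is the bracket in (1).

Each level set $\{\operatorname{Im}\Lambda=\vartheta\}$, $0<\vartheta<\pi$, is a line segment in the coordinates $(a,b)$. Since $\Lambda'\neq0$, the real part of $\Lambda$ is strictly monotone along it. At one end, $v\to1$ and $\operatorname{Re}\Lambda\to+\infty$. At the other end:

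- if $\vartheta<\alpha\pi$, then $v\to0$ and $\operatorname{Re}\Lambda\to-\infty$;
- if $\vartheta>\alpha\pi$, then $v\to\infty$ and $\operatorname{Re}\Lambda\to-\infty$;
- if $\vartheta=\alpha\pi$, then $v\to-\alpha/\kappa$ and $\operatorname{Re}\Lambda\to0$.

Thus $\Lambda$ maps $\mathbb H$ conformally onto the slit strip

$$
\Omega=\{0<\operatorname{Im}\zeta<\pi\}\setminus\{\operatorname{Im}\zeta=\alpha\pi,\ \operatorname{Re}\zeta\le0\}.
$$

Denote the inverse map by $v(\zeta)$. The triangles of Section 2.1 form the level set $\vartheta=\alpha\ell$. This proves the claims made there about $S$, and shows that

$$
u(s)=\operatorname{Im}v(\kappa s+i\alpha\ell)
$$

whenever $S=s$ has a solution.

For fixed $\alpha$, the function $v$ is bounded on $\Omega\cap\{\operatorname{Im}\zeta\le\alpha\pi\}$. Indeed, on this set $a\le\alpha(\pi-b)$. Since $|v|$ increases with $a$ for fixed $b$, we get $|v|\le\sin(\alpha(\pi-b))/\sin(\kappa(\pi-b))$, which is bounded for $b\in(0,\pi)$.

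Let $m(t)=t\,u(\log(t/t_c))$. Along the level set, $t\,dv/dt=\kappa/\Lambda'(v)$. Therefore

$$
\frac{dm}{dt}=\operatorname{Im}\frac{v}{\alpha+\kappa v}=\frac{\alpha\operatorname{Im}v}{|\alpha+\kappa v|^2},\qquad t\frac{d\psi}{dt}=-\operatorname{Im}\frac{\kappa(1-v)}{\alpha+\kappa v}=\frac{\kappa\operatorname{Im}v}{|\alpha+\kappa v|^2}.
$$

Hence **$m$ is nondecreasing** and $dm=(\alpha/\kappa)\,t\,d\psi$. Moreover, $m$ is continuous and $m(t)/t$ is bounded. Integration by parts in (2) gives

$$
J=\int_0^\infty e^{-t}\,dm(t)=\int_0^\infty e^{-t}m(t)\,dt .
$$

This is (3), because $F_\pm(r)=te^{-t}m(t)$.

### A.2. Regularity of $u$

Let $\mu=\kappa$ for the sign $+$ and $\mu=\kappa/\alpha$ for the sign $-$. Define $R$ by $u(\pm r)=e^{-\mu r}R(r)$.

When $\ell=\pi$, we have $R\equiv0$ for the sign $-$. All the bounds on $F_-$ below are then trivial, so we leave that case aside. In every other case $R>0$.

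**Lemma 1.** *The function $R$ extends holomorphically to $\operatorname{Re}r>0$, and*

$$
|R(r+i\sigma)|\le e^{6|\sigma|/r}R(r),\qquad r>0,\ \sigma\in\mathbb R. \tag{7}
$$

*For $0<r\le r'$, both $R(r)/R(r')$ and $R(r')/R(r)$ are at most*

$$
\Big(\frac{1-e^{-\mu r'}}{1-e^{-\mu r}}\Big)^6\le\min\Big\{\frac{r'}r,\ 1+\frac{\min(1/\mu,r')}{r}\Big\}^6. \tag{8}
$$

*Proof.* Define $\Phi_-(q)=v(\alpha\log q)$ on the upper half of the unit disc, and $\Phi_+(q)=1-v(-\log q)$ on the lower half.

As $\zeta$ approaches a finite boundary point of $\Omega$, the point $v(\zeta)$ leaves every compact subset of $\mathbb H$. It stays bounded, because $\operatorname{Re}\Lambda\to-\infty$ as $v\to\infty$. Hence $\operatorname{Im}v(\zeta)\to0$, and $\Phi_\pm$ extend by reflection to the punctured disc.

Both functions tend to $0$ as $q\to0$. For $\Phi_+$, this is because $\operatorname{Re}\Lambda\to+\infty$ forces $v\to1$. For $\Phi_-$, it is because $\operatorname{Re}\Lambda\to-\infty$ with $v$ bounded forces $v\to0$.

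So $\Phi_\pm$ are holomorphic in the disc, vanish at $0$, and satisfy $\operatorname{Im}\Phi_\pm(q)\operatorname{Im}q\ge0$. By Robertson's theorem [16], any such function has the form

$$
\Phi(q)=\int_{[0,\pi]}\frac{q}{1-2q\cos\phi+q^2}\,\varpi(d\phi)
$$

for a finite positive measure $\varpi$.

Now $u(\pm r)=\operatorname{Im}\Phi_\pm(e^{-\mu r}e^{i\vartheta})$, with $\vartheta=\alpha\ell$ for the sign $+$ and $\vartheta=\ell$ for the sign $-$. Taking imaginary parts,

$$
R(r)=\sin\vartheta\int\frac{(1-q)(1+q)}{\prod_{j,k\in\{-1,1\}}\big(1-qe^{i(j\vartheta+k\phi)}\big)}\,\varpi(d\phi),\qquad q=e^{-\mu r}.
$$

The integrand is positive for real $r>0$ and holomorphic for $\operatorname{Re}r>0$. Each of its six factors has the form $1-e^{i\phi'}e^{-\mu r}$. At the point $r+i\sigma$, the logarithmic derivative of such a factor has modulus at most

$$
\frac{\mu}{e^{\mu r}-1}=\frac d{dr}\log(1-e^{-\mu r})\le\frac1r .
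$$

Integrating vertically gives (7). Integrating horizontally gives the bound on the ratios. The inequality in (8) follows from the concavity of $1-e^{-r}$, and from $1-e^{-\mu r'}\le\min(1,\mu r')$ together with $(1-e^{-\mu r})^{-1}\le1+1/(\mu r)$. ∎

### A.3. A uniform envelope for the integrand

Let $\bar r=r_*+h$, $Q_\pm=hF_\pm(\bar r)$ and $Q=Q_++Q_-$.

**Lemma 2.** *For either sign, $r>0$ and $|\sigma|\le\min(r,h/2)$,*

$$
\min(r,h)\,|F_\pm(r+i\sigma)|\lesssim Q\,\min(1,r/h)^{1/7}\exp\Big(-\frac{|r-r_*|}{84h}\Big). \tag{9}
$$

*Moreover, $J\asymp Q$.*

*Proof.* Write $F=F_\pm$, $t=t_ce^{\pm r}$ and $w_*=r_*/h$. Since $B\ge1$, we have $h\le1$. Also $t_*h^2\le1$.

Since $B=2\mp\mu$, the function $F$ is a constant multiple of $t^Be^{-t}R(r)$. It is therefore a constant multiple of $e^{-W(r)}R(r)$, where

$$
W=(t_*-B)\xi+t_*(e^\xi-1-\xi),\qquad\xi=\log(t/t_*)=\pm(r-r_*).
$$

Both terms of $W$ are nonnegative for $r\ge0$, by the choice of $t_*$.

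Put $p=h\sqrt{t_*}\in[0,1]$. If $|\xi|=h$, then $W\ge1-p+p^2/3\ge1/3$. If $|\xi|\le2h$, then $W\le2(1-p)+4.4p^2\le5$. By convexity,

$$
W(r)\ge\frac13\Big(\frac{|r-r_*|}h-1\Big)\quad(r\ge0),\qquad W(r)\le5\quad(|r-r_*|\le2h). \tag{10}
$$

Together with (8), this gives $\int_{\bar r}^{\bar r+h}F\ge e^{-5}2^{-6}Q_\pm$. Thus $J\gtrsim Q$. The reverse inequality will follow by integrating (9).

By (7) and $1-\cos\sigma\le\sigma^2/2$,

$$
|F(r+i\sigma)|\le e^{6}e^{t\sigma^2/2}F(r). \tag{11}
$$

We also have $t\sigma^2/2\le th^2/8\le(1+W)/2$. For $\xi\le1$ this holds because $th^2\le e$, and for $\xi\ge1$ because $W\ge t/4$. Hence

$$
|F(r+i\sigma)|\lesssim e^{-W(r)/2}\,\frac{R(r)}{R(\bar r)}\,F(\bar r). \tag{12}
$$

*Case 1: $r\ge h$.* Let $Y=|r-r_*|/h$. Both $r/\bar r$ and $\bar r/r$ are at most $2+Y$. By (8), (10) and (12), $h|F(r+i\sigma)|\lesssim e^{-Y/6}(2+Y)^6Q_\pm$, which implies (9).

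*Case 2: $r<h$, sign $+$.* Here $1\le B\le2$ and $t_*\ge B$, so $1/2\le t_*h\le2$. Let $\bar t=t_*e^h$ be the value of $t$ at $\bar r$. Then

$$
\bar t-t_c\le2+(e-1)t_*h\le6 .
$$

We have $t_c\le t\le\bar t$ and $t\sigma^2\le e$. By (11) and the monotonicity of $m$,

$$
|F(r+i\sigma)|\lesssim te^{-t}m(\bar t)\lesssim(t/\bar t)F(\bar r)\le e^{-r_*}F(\bar r).
$$

If $r_*>0$, then $h=B^{-1/2}\ge1/2$. So $r_*\ge w_*/2$ in all cases, and $r|F(r+i\sigma)|\lesssim(r/h)e^{-w_*/2}Q_+$. This implies (9), because $|r-r_*|/h\le w_*+1$.

The same estimates give a bound that we need in the last case:

$$
e^{-t_c}m(t_c)\le e^6e^{-\bar t}m(\bar t)\le2e^6Q_+ . \tag{13}
$$

*Case 3: $r<h$, sign $-$.* Let $\varrho=\big((r/h)e^{-w_*/12}\big)^{1/7}\le1$. It suffices to show that $r|F(r+i\sigma)|\lesssim\varrho Q$.

Suppose first that $rt_c\le\varrho$. Then $t_c-1\le t\le t_c$ and $t\sigma^2\le1$. By (11), the monotonicity of $m$ and (13),

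$$
r|F(r+i\sigma)|\lesssim rt_c\,e^{-t_c}m(t_c)\lesssim\varrho Q_+ .
$$

Suppose now that $rt_c>\varrho$. We have $t_c=t_*e^{r_*}\le(2+\mu)e^{r_*}$ and $(2+\mu)\min(1/\mu,\bar r)\le2r_*+3$. So (8) gives

$$
\frac{R(r)}{R(\bar r)}\le\Big(1+\frac{(2r_*+3)e^{r_*}}{\varrho}\Big)^6\le\Big(\frac{4e^{2r_*}}\varrho\Big)^6 .
$$

If $r_*>1$, then $t_*=B\ge2$ and $\xi\ge r_*-1$, so $W\ge e^{r_*-1}-r_*$. Hence $e^{-W/4}e^{12r_*}\lesssim1$ for every $r_*\geq 0$. By (10), we also have $e^{-W/4}\lesssim e^{-w_*/12}$. Substituting these bounds in (12),

$$
r|F(r+i\sigma)|\lesssim(r/h)\,e^{-w_*/12}\varrho^{-6}Q_-=\varrho Q_- .\qquad∎
$$

### A.4. Solution of the equation $S=s$

Let $E=\kappa\,dS/d\tau$. It has the closed form $E=(\psi b/\ell)(\alpha^2\cot a+\kappa^2\cot c+\cot b)$.

**Lemma 3.** *As functions of $\tau$, $\log E$ is 5-Lipschitz and $\log U$ is 3-Lipschitz. If $z$ solves $S=s$, then $z\asymp z_0(s)$.*

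*Proof. Step 1: a decomposition into nonnegative terms.* Let $H(\phi)=\log(\phi/\sin\phi)$. Since $\sin b=\sin(a+c)$, up to an additive constant

$$
\kappa S=\big[\alpha\log a+\kappa\log c-\log(a+c)\big]+\big[H(a+c)-\alpha H(a)-\kappa H(c)\big].
$$

Write $E=E_1+E_2$ accordingly. Using $d\psi/d\tau=\psi b/\ell$ and $H'(0)=0$, we find

$$
E_1=\frac{\alpha\lambda^2\,b}{\ell\,c\,(a+c)},\qquad E_2=\frac{\psi b}{\ell}\big[\alpha^2\Delta_a+\kappa^2\Delta_c+2\alpha\kappa\Delta_0\big],
$$

where $\Delta_\phi=H'(a+c)-H'(\phi)$. The partial fraction expansion of the cotangent gives

$$
\Delta_\phi=\sum_{n\ne0}\frac{a+c-\phi}{(n\pi-\phi)(n\pi-a-c)}\asymp\frac{a+c-\phi}{(\pi-\phi)\,b}. \tag{14}
$$

Indeed, all the terms are positive. The one with $n=1$ is at least $(a+c-\phi)/\pi^2$, and the others sum to at most $C(a+c-\phi)$.

*Step 2: Lipschitz bounds.* An affine function of $\psi$ that is positive on $(0,\ell)$ equals $(k_0+k_1z)/(1+z)$ for some $k_0,k_1\ge0$. Its logarithmic derivative in $\tau$ therefore lies in $[-1,1]$. By Step 1, $E$ is a sum of nonnegative terms, each of which is a constant times a product of at most five such functions or their reciprocals. So $\log E$ is 5-Lipschitz.

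The functions $\sin a$, $\sin b$ and $\sin c$ are positive and concave in $\psi$, so their tangent lines are positive on $(0,\ell)$. Their logarithmic derivatives in $\tau$ thus also lie in $[-1,1]$, and $\log U$ is 3-Lipschitz.

*Step 3: the size of $E$.* Note that $\max(\lambda,\kappa\pi)\le\omega\le\pi$, so $\eta\le1\le\alpha K\le K$. Also

$$
c=\frac{\lambda+\omega z}{1+z},\quad\pi-a=\frac{\pi+\omega z}{1+z},\quad\pi-c=\frac{\ell(1+\alpha z)}{1+z},\quad a+c=\frac{\lambda+\pi z}{1+z}. \tag{15}
$$

By (14), $E_2\asymp\frac z{1+z}(G_1+G_2+G_3)$, where

$$
G_1=\alpha^2\frac{\lambda+\omega z}{\pi+\omega z},\qquad G_2=\kappa^2\frac{\alpha z}{1+\alpha z},\qquad G_3=\alpha\kappa\frac{\lambda+\pi z}{1+z}.
$$

We claim that

$$
G_1+G_2+G_3\asymp G_0:=\frac{\alpha(\lambda+\omega z)}{\pi+\alpha\omega z}=\frac{\eta+z}{K+z}.
$$

- If $\alpha\ge1/2$, then $G_1\asymp G_0$. Since $\omega\ge\kappa\pi$, we also have $G_2\lesssim G_3\lesssim G_1$.
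- If $\alpha<1/2$, then $\kappa\asymp\omega\asymp1$ and $G_0\asymp\alpha(\lambda+z)/(1+\alpha z)$. Each of $G_1,G_2,G_3$ is $\lesssim G_0$. Conversely, $G_3\gtrsim G_0$ for $z\le1$, and $G_2\gtrsim G_0$ for $z\ge1$.

This proves the claim. With $\tilde z=\eta/z$, the claim and (15) give

$$
E_2\asymp\frac{z(\eta+z)}{(1+z)(K+z)},\qquad E_1=\frac{\alpha\,\tilde z(\eta+\tilde z)}{(1+\tilde z)(\alpha K+\tilde z)}. \tag{16}
$$

If $z\ge\sqrt\eta$, then $E_1\le2\eta/K$ and $\eta\le\min(z^2,z,K)$. If $z\le\sqrt\eta$, then $E_2\lesssim\eta/K$ and $\eta\le\min(\tilde z^2,\tilde z,\alpha K)$. Hence

$$
E\asymp\frac{\min(z^2,z,K)}{K}\quad(z\ge\sqrt\eta),\qquad\frac E\alpha\asymp\frac{\min(\tilde z^2,\tilde z,\alpha K)}{\alpha K}\quad(z\le\sqrt\eta). \tag{17}
$$

*Step 4: the two ends.* Regard $S$ as a function of $z$. For $z\ge K$, (15) shows that

$$
a\asymp\pi-c\asymp\alpha\ell,\qquad c\asymp\pi-a\asymp\omega,\qquad b\asymp\ell/z,\qquad\pi-b\asymp1 .
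$$

Since $\sin\phi\asymp\phi(\pi-\phi)$ on $(0,\pi)$, it follows that

$$
\kappa\,[S(z)-S(K)]=\log(z/K)+O(1),\qquad z\ge K. \tag{18}
$$

At the other end, $\tilde z\ge\alpha K$ is equivalent to $z\le\lambda/\pi$. In that range

$$
E_1=\frac{\alpha(1+z)}{(1+\omega z/\lambda)(1+\pi z/\lambda)}=\alpha\big(1+O(\pi z/\lambda)\big),\qquad E_2\lesssim\frac zK\le\alpha\,\frac{\pi z}{\lambda}.
$$

Integrating with respect to $dz/z$,

$$
\frac\kappa\alpha\,[S(\lambda/\pi)-S(z)]=\log\frac{\tilde z}{\alpha K}+O(1),\qquad\tilde z\ge\alpha K. \tag{19}
$$

The constants in (18) and (19) are absolute.

*Step 5: inversion.* Suppose $s\ge s_0$, so that $z\ge\sqrt\eta$. Put $V=\kappa(s-s_0)$, so that $X=\eta+K(e^V-1)$.

If $z\le K$, then (17) gives $KV\asymp\int_{\sqrt\eta}^z\min(z',1)\,dz'$. In particular $V\lesssim1$, and so

$$
X\asymp\eta+KV\asymp\int_0^z\min(z',1)\,dz'\asymp\min(z^2,z).
$$

If $z\ge K$, then $X\gtrsim K$, by monotonicity and the case $z=K$. Since $X\le Ke^V\le X+K$, (18) gives $X\asymp Ke^V\asymp z$.

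In both cases $z\asymp X+\sqrt X$. For $s<s_0$, the same argument applies with $\tilde z$, $\alpha K$ and $\kappa(s_0-s)/\alpha$ in place of $z$, $K$ and $V$, using the second half of (17) and (19). ∎

### A.5. Conclusion for $\alpha\ne1$

Lemma 3 gives $\tilde u\asymp u$, and Lemma 2 gives $J\asymp Q$. Together they prove Theorem 1.

For Theorem 2, fix a sign and let $r(w)=h\log(1+e^w)$ and $G(w)=F_\pm(r(w))\,r'(w)$. Then $\int_{\mathbb R}G=\int_0^\infty F_\pm$.

In the strip $|\operatorname{Im}w|\le1/2$, the derivative $r'(w)=h/(1+e^{-w})$ has argument in $[-1/2,1/2]$. So does $r(w)$, which is its integral along a horizontal half-line. The following bounds hold in this strip:

- $|\operatorname{Im}r|\le\min(\operatorname{Re}r,\,h/2)$;
- $|r'|\le h\min(1,e^{\operatorname{Re}w})\lesssim\min(\operatorname{Re}r,\,h)$;
- $|\operatorname{Re}r/h-\operatorname{Re}w|\le1$ if $\operatorname{Re}w\ge0$, and $\operatorname{Re}r/h\le e^{\operatorname{Re}w}$ if $\operatorname{Re}w\le0$.

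Thus $G$ is holomorphic in the strip, and (9) gives

$$
|G(w)|\lesssim Q\exp\big(-|\operatorname{Re}w-r_*/h|/84\big). \tag{20}
$$

We use the following error bound for the trapezoidal rule [17, Theorem 5.1]. Suppose that a function is holomorphic in $|\operatorname{Im}w|<d$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $I$ on every horizontal line. Then the infinite trapezoidal sum with step $1/N$ differs from the integral by at most $2I/(e^{2\pi dN}-1)$.

By (20), this error is $\lesssim Qe^{-\pi N}$. Again by (20), the nodes with $|k|>N^2$ contribute $\lesssim Qe^{-N/84}$. Since $Q\asymp J$,

$$
\Big|\frac1N\sum_\pm\sum_{|k|\le N^2}G(w_k)-J\Big|\lesssim e^{-N/84}J. \tag{21}
$$

It remains to account for step 3 of the algorithm. By Lemma 3, the starting value of $\tau$ lies within an absolute constant of the root. A bounded number of steps therefore brings the error to $|e_0|\le1/20$. Since $\log E$ is 5-Lipschitz, the Newton errors satisfy

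$$
|e_{j+1}|\le|e_j|\big(e^{5|e_j|}-1\big)\le10e_j^2 .
$$

Hence $10|e_j|\le2^{-2^j}$, and the final error is at most $2^{-N}/10$. As $\log U$ is 3-Lipschitz, $\hat u_k$ approximates $u(s_k)$ with relative error at most $2^{-N}$. All terms of the sum are nonnegative, so replacing $u(s_k)$ by $\hat u_k$ changes the sum by at most the same relative amount.

Combined with (21), this proves the error bound. There are $O(N^2)$ nodes, and each costs $O(\log N)$ operations.

### A.6. The case $\alpha=1$ and the exceptional cases

Fix $\beta>0$ and $\bar y$, and let $\alpha=1-\kappa\uparrow1$. Then $\cos\chi\sim\pi\kappa/(2\beta)$, $\lambda/\kappa\to\lambda_0$ and

$$
x=(\cos\chi)^{\kappa/\alpha}(\bar y\cos\chi+\sin\chi)\to1 .
$$

Substitution in (1) shows that $S$, $\kappa U$ and $t_c$ converge to the three expressions in (5), locally uniformly in $\tau$. Likewise,

$$
\frac D\kappa\to\frac1{2\beta\gamma},\qquad\eta\to\frac{1-\beta}{1+\beta},\qquad\kappa K\to\frac{2\beta}{1+\beta},\qquad\frac{dS}{d\psi}\to\frac1{\lambda_0+\psi}+\frac{\lambda_0+\psi}{\sin^2\psi}-2\cot\psi>0 .
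$$

So $z_0$, $r_*$, $h$ and the nodes converge to their counterparts for $\alpha=1$. The roots of $S=s_k$ stay in a compact set by Lemma 3, and they converge because the limit of $S$ is strictly increasing. The density is continuous in $\alpha$.

The inequalities in Theorem 1, Lemma 3 and (21) have absolute constants, so they pass to the limit. The analysis of step 3 used only Lemma 3, and it applies unchanged. Formula (3) for $\alpha=1$ follows from (20) by dominated convergence.

Among the exceptional cases, only $x=0$ involves a non-elementary quantity, namely $\Gamma(1+1/\alpha)$. Spouge's formula with $n\ge3$ terms [18] computes $\Gamma(1+s)$ with relative error at most $(2\pi)^{-n}$, uniformly in $s>0$, in $O(n)$ operations. In all other cases, take $N=\lceil Cn_\epsilon\rceil$. This proves the last statement of Theorem 2. ∎

## Appendix B. Proof of Theorem 3

(a) Fix one observation and write $f$ for its density value. Let $\epsilon'=\epsilon/(2T)$. For $k\ge0$, let $f_k$ approximate $f$ with relative error at most $\epsilon'4^{-k}/6$, as in Theorem 2. Draw an integer $L\ge0$ with $\mathbb P(L\ge k)=2^{-k}$, and set

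$$
\hat f=f_0+\sum_{k=1}^L2^k(f_k-f_{k-1}).
$$

Since $|f_k-f_{k-1}|\le\frac56\epsilon'4^{-k}f$, we have $|\hat f-f|\le\epsilon'f$ surely. The series for $\mathbb E\hat f$ converges absolutely and telescopes to $f$. The expected cost is

$$
\lesssim\sum_{k\ge0}2^{-k}\,\mathcal C(\epsilon'4^{-k}/6)\lesssim\mathcal C(\epsilon/T).
$$

Let $\hat p$ be the product of $T$ independent estimators of this kind, one for each observation. It is unbiased, and $e^{-\epsilon}\le(1-\epsilon')^T\le(1+\epsilon')^T\le e^\epsilon$.

(b) Each unnormalized clipped weight is a nondecreasing and positively homogeneous function of the vector of raw weights. It therefore changes by a factor in $[e^{-\epsilon},e^\epsilon]$ when $p$ is replaced by $\hat p$. After normalization, $|\hat w^{(i)}-\bar w^{(i)}|\le(e^{2\epsilon}-1)\bar w^{(i)}$. Summing over $i$ gives the claim.

(c) Let $\rho$ be the Metropolis–Hastings ratio. An approximation with relative error below one reveals whether $\rho=0$, in which case the move is rejected.

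Otherwise, draw $\Upsilon$ uniformly on $(0,1)$. At stage $k\ge0$, compute $\rho_k$ with $|\log(\rho_k/\rho)|\le2^{-k}$, at cost $\lesssim T\,\mathcal C(2^{-k}/T)$. Stop as soon as $|\log(\Upsilon/\rho_k)|>2^{-k}$. At that point, $\Upsilon<\rho$ if and only if $\Upsilon<\rho_k$.

If stage $k$ is inconclusive, then $|\log\Upsilon-\log\rho|\le2^{1-k}$. This event has probability at most $2^{2-k}$, because the density of $\log\Upsilon$ is bounded by one. Summing the expected costs over $k$ gives the result. ∎

## Appendix C. Proof of Theorem 4

We reduce from exact cover by 3-sets, which is NP-complete [22]. An instance is a family of triples in $\{1,\dots,n\}$, with $n=3k$. The question is whether some $k$ of the triples cover the whole set.

Let the $m$ columns of $A$ be the indicator vectors of the triples together with the $n$ unit vectors. Let $y=\rho\mathbf 1$, where $\rho=2^{m^{\nu+3}}$. This input has polynomial length. In this appendix, constants may depend on $\alpha$.

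The density $g$ of $Z_j$ is bounded above and below by constant multiples of $(1+|z|)^{-1-\alpha}$ [2]. For any set $I$ of $n$ linearly independent columns,

$$
p_A(y)=\int_{\{Az=y\}}\prod_{j=1}^mg(z_j)\,\frac{dz_{I^c}}{|\det A_I|}. \tag{22}
$$

The measure $dz_{I^c}/|\det A_I|$ on the affine space $\{Az=y\}$ does not depend on $I$. Also $|\det A_I|\ge1$, since $A$ has integer entries.

*Suppose that an exact cover exists.* Let $I$ index the unit vectors. Restrict (22) to the region where $|z_j-\rho|\le1/m$ for the triples in the cover, and $|z_j|\le1/m$ for the other triples. In this region $|z_j|\le1$ for all $j\in I$. Hence

$$
p_A(y)\ge2^{-O(m^2)}\rho^{-k(1+\alpha)}. \tag{23}
$$

*Suppose that no exact cover exists.* Then $\mathbf 1$ is not in the span of any $k$ or fewer columns, since their supports would have to cover all $3k$ coordinates. The squared distance from $\mathbf 1$ to such a span is a ratio of two positive integer Gram determinants. By Hadamard's inequality, it is at least $3^{-k}$.

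Let $\rho'=\rho/(m2^n)$ and let $z$ satisfy $Az=y$. The distance from $\mathbf 1$ to the span of the columns with $|z_j|>\rho'$ is at most

$$
\sqrt3\,m\rho'/\rho=\sqrt3\cdot8^{-k}<3^{-k/2}.
$$

These columns therefore have rank at least $k+1$. So there is a basis $I$ that contains at least $k+1$ indices with $|z_j|>\rho'$.

Cover $\{Az=y\}$ by at most $2^m$ regions, one for each such basis. On the region associated with $I$, the product $\prod_{j\in I}g(z_j)$ is at most $2^{O(n)}(\rho')^{-(k+1)(1+\alpha)}$. The remaining factors in (22) integrate to at most one. Hence

$$
p_A(y)\le2^{O(m^2)}\rho^{-(k+1)(1+\alpha)}. \tag{24}
$$

Let $\rho_0$ be the power of two nearest to $\rho^{-k(1+\alpha)-1/2}$. It can be computed in polynomial time because $\alpha$ is rational. For large $m$, (23) and (24) show that any approximation of $p_A(y)$ within a factor $2^{m^\nu}$ exceeds $\rho_0$ if and only if an exact cover exists. ∎
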